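\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathbf{e}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Approximating Multilinear Minimax in Symmetric Games\\ Via Independent Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a game of $T$ players with nonnegative payoffs $A_1,\dots,A_T$, and let $\Delta$ be its set of independent mixed strategy profiles. The {\it Multilinear Minimax Relaxation} bounds the maximin value $\lambda_*=\max_{p\in\Delta}\min_t A_t[p]$ by the value $\lambda^*$ of a linear program. The ratio $\lambda^*/\lambda_*$ is at most $2$ for two players, but can be $T^{T-1}$ in general. We ask how large it can be when the players are interchangeable. Let $\Gamma(T,n)$ be its supremum over nonnegative symmetric games with at most $n$ actions. As $T\to\infty$, we prove:

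$\bullet$ $\Gamma(T,2)\sim\sqrt{\pi T/2}$, with an exact formula for every $T$, and $\Gamma(T,3)\sim\pi T/4$.

$\bullet$ $\Gamma(T,n)\sim e(n-1)T/4$ if $5\le n=o(T)$, and $\Gamma(T,n)\sim 4eT^2/27$ if $n\ge 2T/3$. Both are cases of one formula, valid uniformly for $n\ge5$. For $n=4$ our bounds differ asymptotically by a factor less than $1.22$.

Thus symmetry reduces a superexponential ratio to a quadratic one. The profiles that achieve this are explicit but asymmetric, and symmetric profiles can lose an exponential factor. Finally, we treat games that are invariant under an arbitrary transitive group of permutations of the players. With no limit on the number of actions, the worst ratio is polynomial in $T$ if and only if any player can be sent to any other by a group element that moves a bounded number of players.
\end{abstract}

\section{Introduction} \label{sec1}

The theory of zero-sum games rests on the fact that minimization and maximization of a bilinear form over two simplices can be interchanged. Let $S_n$ denote the set of probability vectors in $\mathbb{R}^n$.

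\begin{theorem}[\textnormal{von Neumann \cite{Von}}]
Every real $m\times n$ matrix $A$ satisfies
$$\min_{y\in S_n}\max_{x\in S_m}x^{\top}Ay=\max_{x\in S_m}\min_{y\in S_n}x^{\top}Ay.$$
\end{theorem}

Kalantari \cite{Kal} studied the same interchange for a multilinear form attached to an arbitrary game. Suppose that each of $T\ge2$ players has $n$ actions, and that player $t$ receives $A_t(s)$ at the pure profile $s$. For $p\in\Delta=S_n\times\dots\times S_n$, write $A_t[p]$ for the expected payoff, and set
\begin{equation} \label{values}
\lambda^*=\min_{\alpha\in S_T}\max_{p\in\Delta}\sum_{t}\alpha_tA_t[p],\qquad
\lambda_*=\max_{p\in\Delta}\min_{\alpha\in S_T}\sum_t\alpha_tA_t[p]=\max_{p\in\Delta}\min_tA_t[p].
\end{equation}

\begin{theorem}[\textnormal{Multilinear Minimax Relaxation \cite{Kal}}]
The value $\lambda^*$ is the maximum of $\min_t\sum_sQ(s)A_t(s)$ over all distributions $Q$ on pure profiles. In particular $\lambda^*\ge\lambda_*$, and in every Nash Equilibrium some player receives at most $\lambda^*$. If $T=2$ and the payoffs are nonnegative, then $\lambda^*\le2\lambda_*$.
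\end{theorem}

In other words, $\lambda^*$ is the payoff that can be promised to every player by a common lottery, and $\lambda_*$ is the payoff that can be promised by private lotteries. The factor $2$ comes from the {\it square-root solution} of \cite{Kal}. For $T$ players that article proposes a $T$-th root solution and, under an additional hypothesis, a factor of $T$. Nonnegativity alone gives nothing comparable. If $n=T$ and player $t$ is paid $1$ when everyone plays action $t$, and $0$ otherwise, then $\lambda^*=1/T$, while $\lambda_*=T^{-T}$ by the AM--GM inequality.

This type of example is known from the study of a team facing an adversary, initiated by von Stengel and Koller \cite{VSK}. Basilico et al.\ \cite{Bas} call the corresponding ratio the {\it price of uncorrelation}, and prove the tight bound $n^{T-1}$ for $T$ teammates with $n$ actions each. Schulman and Vazirani \cite{SV} bound the additive gap for two teams, and Orzech and Rinard \cite{OR} compare the two kinds of randomization in congestion games with an adversary. Ashlagi et al.\ \cite{AMT} make a related comparison between correlated and Nash equilibria.

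The formulation (\ref{values}) has a feature that a general team game lacks: the adversary's actions are the players themselves. A permutation of the players therefore acts on both sides of the minimax. This suggests a question that, to our knowledge, has not been considered: {\it how large can $\lambda^*/\lambda_*$ be in a symmetric game, and how much symmetry is needed to make it polynomial in $T$?}

We show that for symmetric games the worst ratio is asymptotic to $4eT^2/27$. We also find its leading constant for every number of actions other than four. For a transitive group of symmetries, we bound the ratio from both sides in terms of the number of players who must be displaced in order to put one player in the position of another.

The article proceeds as follows. Section \ref{sec2} formulates the problem and constructs a $T$-player counterpart of the square-root solution. Section \ref{sec3} states and proves the main theorem. Its lower bounds rest on one family of games, which is analyzed in Section \ref{sec4}. Section \ref{sec5} treats general groups, and final remarks follow.

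\section{A Multilinear Minimax Formulation for Symmetric Games} \label{sec2}

Throughout, payoffs are nonnegative and not all zero. A pure profile is a map $s$ from the players $\{1,\dots,T\}$ to a common finite set of actions. Given a group $G$ of permutations of the players, the game is {\it $G$-symmetric} if
$$A_t(s\circ g)=A_{g(t)}(s)\qquad\text{for all } t,\ s \text{ and } g\in G.$$
Note that the actions are not relabeled. The game is {\it symmetric} if this holds for all permutations. In that case a payoff depends only on the player's own action and on the number of players using each action.

Suppose $G$ is transitive. Every player then has a positive payoff somewhere, so $\lambda_*>0$. The function $\alpha\mapsto\max_s\sum_t\alpha_tA_t(s)$ is convex and $G$-invariant, so it is minimized at the uniform vector. Hence
\begin{equation} \label{average}
\lambda^*=\max_s\frac1T\sum_tA_t(s).
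\end{equation}
Let $\Gamma(T,n)$ be the supremum of $\lambda^*/\lambda_*$ over symmetric games with $T$ players and at most $n$ actions, $n\ge2$. We will compare it with
\begin{equation} \label{F}
F(T,n)=\max\Big\{\Big(1-\frac1T\sum_{a=1}^{n-1}k_a\Big)\Big(\sum_{a=1}^{n-1}\sqrt{k_a}\Big)^2:\ k_1,\dots,k_{n-1}\in\mathbb{Z}_{\ge0}\Big\}.
\end{equation}
With $L=\sum_a k_a$, the second factor is at most $\min\{(n-1)L,\,L^2\}$. Therefore
\begin{equation} \label{Fbounds}
F(T,n)\le\frac{(n-1)T}4,\qquad F(T,n)\le\frac{4T^2}{27}.
\end{equation}
The first bound is asymptotically attained when $n=o(T)$, by equal $k_a$ with $L\sim T/2$. The second is asymptotically attained when $n\ge2T/3$, by $k_a\in\{0,1\}$ with $L\sim2T/3$. In general, giving $r=\min\{n-1,\lfloor T/2\rfloor\}$ of the $k_a$ the value $\lfloor T/(2r)\rfloor$ shows $F\ge rT/8$. Thus $F(T,n)=\Theta(T\min\{n,T\})$.

\subsection{A Game Theoretic Interpretation: Quota Games} \label{sec2-1}

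Suppose the players must staff $r$ unpaid tasks, where task $a$ needs exactly $k_a\ge1$ players and $L=\sum_a k_a<T$. Each player either takes a task $a\in\{1,\dots,r\}$ or claims a reward, which is action $0$. If every quota is met exactly, each claimant receives $1$. All other payoffs are $0$. We call this the {\it quota game} with quotas $k=(k_1,\dots,k_r)$. It is symmetric, and (\ref{average}) gives $\lambda^*=1-L/T$.

A pure profile can meet the quotas, but it leaves $L$ players with nothing. Giving all of them a chance of the reward puts the quotas at risk, and $\lambda_*$ measures the best compromise.

\subsection{Strategies Under Identical Randomization} \label{sec2-2}

Let $s^*$ attain (\ref{average}) in a symmetric game, and let $k_a$ players use action $a$ in $s^*$. Suppose every player chooses $a$ with probability $k_a/T$. In the terminology of \cite{Kal}, this is the {\it derived solution} of the uniform distribution on the rearrangements of $s^*$. These rearrangements remain equally likely, so every player receives at least
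\begin{equation} \label{identical}
\lambda^*\cdot T!\prod_a\frac{(k_a/T)^{k_a}}{k_a!},
\end{equation}
where the product is over all actions. In a quota game no profile of identical strategies does better, because the probabilities $k_a/T$ maximize the multinomial probability. When all $k_a=1$, identical strategies therefore lose the exponential factor $T^T/T!$.

\subsection{Strategies Under Unequal Roles} \label{sec2-3}

We now keep the players close to $s^*$. Scale the game so that the largest payoff at $s^*$ is $1$, and let $0$ be an action that earns it. Fix $\eta\in(0,1]$, and call a player {\it poor} if her payoff at $s^*$ is less than $\eta$. Let the actions of the poor players be $1,\dots,r$, used by $k_1,\dots,k_r$ players. Set
$$L=\sum_{a=1}^rk_a,\qquad \rho=\sum_{a=1}^r\sqrt{k_a},\qquad \omega_a=\frac1{\rho\sqrt{k_a}},\qquad \delta=\frac1{1+\eta\rho^2}.$$
Choose one player who uses action $0$ in $s^*$ and call her the {\it substitute}. The {\it exchange solution} $\widehat p\in\Delta$ is defined as follows.

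\textbf{Poor players:} A player with action $a$ switches to $0$ with probability $\omega_a/(1+\omega_a)$, and otherwise keeps $a$.

\textbf{Substitute:} She keeps $0$ with probability $\delta$, and plays $a\in\{1,\dots,r\}$ with probability $(1-\delta)\sqrt{k_a}/\rho$.

\textbf{All others:} They play as in $s^*$.

\begin{theorem} \label{exchange} {\bf (Exchange Solution)}
In every nonnegative symmetric game, scaled as above,
\begin{equation} \label{ex1}
\lambda^*\le1-\frac LT+\eta,\qquad \min_tA_t[\widehat p]\ge\frac1{e(\rho^2+1/\eta)}.
\end{equation}
In particular, with $U=T\min\{n,T\}$ and $\eta=U^{-1/2}$,
\begin{equation} \label{ex2}
\frac{\lambda^*}{\min_tA_t[\widehat p]}\le e\Big(\Big(1-\frac LT\Big)\rho^2+2\sqrt U+1\Big)\le e\big(F(T,n)+2\sqrt U+1\big).
\end{equation}
\end{theorem}

\begin{proof}
The bound on $\lambda^*$ follows from (\ref{average}). Since $\sum_ak_a\omega_a\le1$, the probability that no poor player switches is $P_0=\prod_a(1+\omega_a)^{-k_a}\ge1/e$. The outcome is $s^*$ with probability $\delta P_0$, so each player who is not poor receives at least $\eta\delta/e$.

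A given poor player with action $a$ is the only poor player to switch with probability $\omega_aP_0$. If in addition the substitute plays $a$, the two have traded places and the poor player earns $1$. She therefore receives at least $(1-\delta)/(e\rho^2)=\eta\delta/e$. As $\eta\delta=1/(\rho^2+1/\eta)$, this proves (\ref{ex1}). Multiplying out and using $\rho^2\le rL\le U$ gives (\ref{ex2}).
\end{proof}

\begin{example}
Take the quota game with $T=30$ and twenty tasks of quota one, so that $\lambda^*=1/3$. By (\ref{identical}), the best profile of identical strategies gives each player about $1.2\times10^{-9}$. The exchange solution with $\eta=1$ gives each player at least $(20/21)^{20}/401\approx9.4\times10^{-4}$.
\end{example}

\section{The Ratio of Minimax to Maximin in Symmetric Games} \label{sec3}

Our main theorem shows that, with five or more actions, the guarantee of the exchange solution is asymptotically best possible. With two or three actions other profiles do better. Write
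$$\beta(k)=\binom Tk\frac{k^k(T-k)^{T-k}}{T^T},\qquad 0^0=1.$$

\begin{theorem} \label{main} {\bf (Minimax Ratio of Symmetric Games)}
The following hold, with asymptotics as $T\to\infty$.

(I) For every $T\ge2$, $\Gamma(T,2)=1/\beta(\lfloor T/2\rfloor)$. Hence $\Gamma(T,2)\sim\sqrt{\pi T/2}$.

(II) $\Gamma(T,3)\sim\pi T/4$.

(III) $(e^3/12-o(1))\,T\le\Gamma(T,4)\le(3e/4+o(1))\,T$.

(IV) $\Gamma(T,n)=(e+o(1))F(T,n)$, uniformly in $n\ge5$. In particular,
$$\Gamma(T,n)\sim\frac e4(n-1)T\quad\text{if } 5\le n=o(T),\qquad\Gamma(T,n)\sim\frac{4e}{27}T^2\quad\text{if } n\ge\frac{2T}3.$$
\end{theorem}

\begin{proof}
(I): Let $f(u)=(1+1/u)^u$ with $f(0)=1$, an increasing function. Since $\beta(k+1)/\beta(k)=f(k)/f(T-k-1)$, the minimum of $\beta$ is at $L=\lfloor T/2\rfloor$. Thus (\ref{identical}) gives $\Gamma(T,2)\le1/\beta(L)$.

For the converse, take the quota game with one task, of quota $L$, and any $p\in\Delta$. Let $t$ be a player whose probability $y$ of claiming the reward is smallest. We may assume $y<1$, as otherwise all payoffs vanish. Every other player takes the task with probability at most $1-y$. Her choice can thus be made in two stages: she becomes eligible with a suitable probability, and if eligible she takes the task with probability $1-y$. Conditioning on the number $i-1$ of eligible players, and then maximizing over $y$, we get
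$$A_t[p]\le\max_{L<i\le T}\binom{i-1}Ly^{i-L}(1-y)^L\le\max_{L<i\le T}h(i),\qquad h(i)=\binom{i-1}L\frac{(i-L)^{i-L}L^L}{i^i}.$$
Since $(1+1/u)^{u+1}$ decreases in $u$,
$$\frac{h(i+1)}{h(i)}=\frac{(1+1/(i-L))^{i-L+1}}{(1+1/i)^{i+1}}\ge1.$$
Hence $\lambda_*\le h(T)=(1-L/T)\beta(L)=\lambda^*\beta(L)$. Stirling's formula gives the asymptotic value.

{\it Upper bounds in} (II)--(IV): Since $F=\Theta(U)$, Theorem \ref{exchange} gives $\Gamma(T,n)\le(e+o(1))F(T,n)$ uniformly in $n$. This covers (III) and (IV).

For (II), use the notation of Theorem \ref{exchange} with $\eta=U^{-1/2}$, and put $k_a=0$ if $r<a\le2$. Then $\rho^2=L+2\sqrt{k_1k_2}$. If $\min\{k_1,k_2,T-L\}\le T^{3/4}$, then $(1-L/T)\rho^2\le T/4+o(T)$, and (\ref{ex2}) suffices because $e<\pi$.

Otherwise let $j_a=\lceil k_aT^{-1/2}\rceil$, so that $j_a\to\infty$ and $j_1+j_2\le T-L$ for large $T$. Form two disjoint groups of $k_1+j_1$ and $k_2+j_2$ players. Each member of group $a$ plays $0$ with probability $j_a/(k_a+j_a)\sim T^{-1/2}$, and plays $a$ otherwise. The remaining players play $0$. By Stirling's formula, the outcome is a rearrangement of $s^*$ with probability $(1+o(1))/(2\pi\sqrt{j_1j_2})$. Given this event, each player uses action $0$ with probability at least $(1-o(1))T^{-1/2}$. Therefore
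$$\lambda_*\ge\frac{1-o(1)}{2\pi\sqrt{k_1k_2}}\ge\frac{1-o(1)}{\pi L},\qquad \frac{\lambda^*}{\lambda_*}\le(1+o(1))\,\pi L\Big(1-\frac LT+\eta\Big)\le\Big(\frac\pi4+o(1)\Big)T.$$

{\it Lower bounds in} (II)--(IV): Take a maximizer in (\ref{F}). Its entries differ by at most one, by strict concavity of the square root. Its sum $L$ is less than $T$. Also $L\ge T/3$, since otherwise doubling all entries would increase the objective. The $r=\min\{n-1,L\}$ positive entries define a quota game with at most $n$ actions. With $\rho=\sum_a\sqrt{k_a}$, this game has
$$\frac{\lambda^*}{\lambda_*}=\frac{F(T,n)}{\lambda_*\rho^2}.$$
By Theorem \ref{quota} below, the upper limit of $\lambda_*\rho^2$ is at most $2/\pi$ for $n=3$, at most $9/e^3$ for $n=4$, and at most $1/e$ along any sequence $n=n(T)\ge5$. Since $F(T,3)\sim T/2$ and $F(T,4)\sim3T/4$, the bounds follow.
\end{proof}

\begin{remark}
At $T=2$, part (I) gives $\Gamma(2,2)=2$. Thus symmetry does not improve the bimatrix factor of \cite{Kal}, and its effect appears only with more players.
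\end{remark}

\section{The Maximin Value of Quota Games} \label{sec4}

In this section we bound what independent players can achieve in a quota game with nearly equal quotas. Apart from one case with two tasks, a good profile turns out to differ from a pure profile in a bounded expected number of places. This reduces the problem to an inequality for Poisson variables. Set
$$c_2=\frac1{2\pi},\qquad c_3=\frac1{e^3},\qquad c_r=\frac1{er^2}\quad(r\ge4).$$

\begin{theorem} \label{quota}
Consider a sequence of quota games with $T\to\infty$ and $T/3\le L<T$. Suppose each has $r\ge2$ quotas, all in $\{\kappa,\kappa+1\}$ for an integer $\kappa\ge1$, where $r$ and $\kappa$ may depend on $T$. Then, with $\rho=\sum_a\sqrt{k_a}$,
$$\lambda_*\rho^2\le r^2c_r+o(1).$$
\end{theorem}

We need two lemmas. For $p\in\Delta$, let $x_{ta}$ be the probability that player $t$ uses action $a$. For a set $B$ of actions, let $x_t(B)=\sum_{a\in B}x_{ta}$, and let $Y(B)$ be the random number of players whose action lies in $B$. The first lemma is a standard characteristic function estimate.

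\begin{lemma} \label{fourier}
Let $B_0,\dots,B_d$ partition the actions, and put $w_i=\sum_tx_t(B_0)x_t(B_i)$. Each value of $(Y(B_1),\dots,Y(B_d))$ has probability at most $\prod_{i=1}^d\psi(w_i)$, where
$$\psi(w)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-w(1-\cos\phi)}\,d\phi.$$
Moreover $\psi(w)\le w^{-1/2}$, and $\psi(w)\sim(2\pi w)^{-1/2}$ as $w\to\infty$.
\end{lemma}

\begin{proof}
Put $\phi_0=0$. The characteristic function of player $t$'s contribution has squared modulus
$$1-\sum_{i,i'=0}^dx_t(B_i)x_t(B_{i'})\big(1-\cos(\phi_i-\phi_{i'})\big)\le\exp\Big(-2\sum_{i=1}^dx_t(B_0)x_t(B_i)(1-\cos\phi_i)\Big).$$
Take square roots, multiply over $t$, and apply Fourier inversion. The two properties of $\psi$ follow from $1-\cos\phi\ge2\phi^2/\pi^2$ on $[-\pi,\pi]$ and from Laplace's method.
\end{proof}

Let $\ee_1,\dots,\ee_r$ be the unit vectors of $\mathbb{Z}^r$, and let $\ee_0=0$.

\begin{lemma} \label{poisson}
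Let $r\ge2$, and let $N=(N_1,\dots,N_r)$ have independent Poisson coordinates with means $\mu_a>0$. For every nonzero $z\in\mathbb{Z}_{\ge0}^r$,
$$\sum_{a=1}^r\Pr(N=z-\ee_a)\le c_r\sum_{a=1}^r\frac1{\mu_a}.$$
\end{lemma}

\begin{proof}
Let $J=\{a:z_a>0\}$ and $j=|J|$. For $a\in J$ put $u_a=\mu_a/z_a$, and let $u$ be the average of these $j$ numbers. The left side equals $S=\Pr(N=z)\sum_{a\in J}1/u_a$. Let $\gamma_i=i^ie^{-i}/i!$, so that $\gamma_1=1/e$ and $\gamma_i\le(2\pi i)^{-1/2}$. For $a\in J$,
$$\Pr(N_a=z_a)=\gamma_{z_a}(u_ae^{1-u_a})^{z_a}\le e\gamma_{z_a}u_ae^{-u_a}.$$
The AM--GM and Maclaurin inequalities give
$$\sum_{a=1}^r\frac1{\mu_a}\ge r\prod_{a=1}^r\mu_a^{-1/r},\qquad\prod_{a\in J}u_a\le u^j,\qquad\Big(\prod_{a\in J}u_a\Big)\sum_{a\in J}\frac1{u_a}\le ju^{j-1}.$$
For $a\notin J$ we use $\mu_a^{1/r}e^{-\mu_a}\le(er)^{-1/r}$. Put $\sigma=j-1+j/r$ and $K=\prod_{a\in J}(e\gamma_{z_a}z_a^{1/r})$. Combining these bounds, and then maximizing over $u$, yields
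\begin{equation} \label{W}
\frac S{\sum_a1/\mu_a}\le\frac Kr\,ju^{\sigma}e^{-ju}(er)^{-(r-j)/r}\le\frac{K\,W(j,r)}{er^2},\qquad W(j,r)=je^{1-j}r^{j/r}\Big(\frac\sigma j\Big)^{\sigma}.
\end{equation}
Note that $W(1,r)=1$ and $W(j,j)=j^2e^{1-j}$.

If $r=2$, then $K\le e^2/(2\pi)$ and $W\le4/e$, which gives $c_2$. If $r\ge3$, then $K\le1$, since $e\gamma_1=1$ and $e\gamma_ii^{1/3}\le e(2\pi)^{-1/2}2^{-1/6}<1$ for $i\ge2$. For $r=3$ we have $W(2,3)<1.13<9/e^2=W(3,3)$, which gives $c_3$.

It remains to show $W(j,r)\le1$ for $r\ge4$ and $2\le j\le r$. The derivative of $\ln W$ with respect to $1/r$ is $j\ln(\sigma r/j)\ge0$, so it suffices to take $r=\max\{4,j\}$. We have
$$W(2,4)=\frac{3\sqrt3}{2e}<0.96,\qquad W(3,4)=\frac{6\sqrt2}{e^2}\Big(\frac{11}{12}\Big)^{11/4}<0.91,\qquad W(j,j)\le\frac{16}{e^3}<1\quad(j\ge4).$$
This completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{quota}]
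Write $\lambda=\lambda_*$. If the claim fails, there is a subsequence on which $\lambda\rho^2-r^2c_r$ exceeds a positive constant, and on which $r$ is either constant or tends to infinity. We work along it. Since $\rho^2\le rL\le T^2/\kappa$, we have $\lambda=\Omega(\kappa/T^2)$.

Let $p$ attain $\lambda$, let $s$ be the random outcome, and put $y_t=x_{t0}>0$. Let $Y=\sum_t\ee_{s(t)}$ be the vector of task counts, and let $Y^t=Y-\ee_{s(t)}$. Then $A_t[p]=y_t\Pr(Y^t=k)\ge\lambda$. Consider the disjoint events in which a single task has one player too many:
$$E_a=\{Y=k+\ee_a\},\qquad q_a=\Pr(E_a),\qquad q=\sum_{a=1}^rq_a.$$
By independence, for every player $t$ and task $a$,
\begin{equation} \label{key}
\Pr(E_a,\ s(t)=a)=x_{ta}\Pr(Y^t=k)\ge\lambda\,\frac{x_{ta}}{y_t}.
\end{equation}
Also $\Pr(Y=k)\ge\lambda=\Omega(T^{-2})$. So Hoeffding's inequality implies, for every set $B$ of tasks,
\begin{equation} \label{mean}
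\E\,Y(B)=\sum_{a\in B}k_a+O(\sqrt{T\ln T}).
\end{equation}

{\it Step 1: $q=\Omega(1)$.} Suppose $r\ge3$. Let $B_0=\{0\}$, and split the tasks into $B_1,B_2,B_3$, each of size at least $\lfloor r/3\rfloor$. By (\ref{mean}), $\E\,Y(B_i)=\Omega(T)$. Let $w_i=\sum_ty_tx_t(B_i)$, and assume $w_1$ is the smallest. Sum (\ref{key}) over all $t$ and all $a\in B_1$. On $E_a$ exactly $k_a+1\le\kappa+2$ players use $a$, so the Cauchy--Schwarz inequality gives
$$(\kappa+2)\,q\ge\lambda\sum_t\frac{x_t(B_1)}{y_t}\ge\lambda\,\frac{(\E\,Y(B_1))^2}{w_1}.$$
Hence $q=\Omega(1/w_1)$. On $\bigcup_aE_a$ the vector $(Y(B_1),Y(B_2),Y(B_3))$ takes at most three values, so Lemma \ref{fourier} gives $q\le3w_1^{-3/2}$. It follows that $w_1=O(1)$ and $q=\Omega(1)$.

Suppose $r=2$, so that $\kappa=\Theta(T)$ and $\rho^2\sim4\kappa$. Let $t$ minimize $y_t$. Apply Lemma \ref{fourier} to the other players, with $B_i=\{i\}$. By (\ref{mean}), $w_i\ge(1-o(1))y_t\kappa$. If $y_t\kappa\to\infty$ on a subsequence, then on it
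$$\lambda\le y_t\psi(w_1)\psi(w_2)\le\frac{1+o(1)}{2\pi\kappa},$$
contrary to our assumption. Thus $y_t=O(1/T)$, and (\ref{key}) gives $q\ge\lambda(1-y_t)/y_t=\Omega(1)$.

{\it Step 2: the profile is almost pure.} Let $b(t)$ be a most likely action of player $t$, and let $\varepsilon_t=1-x_{t,b(t)}$. For a uniformly random set $B$ of tasks, the mean of $x_t(B)(1-x_t(B))$ is $\frac14(1-\sum_{a=0}^rx_{ta}^2)\ge\varepsilon_t/4$. Hence some $B$ satisfies
$$w:=\sum_tx_t(B)(1-x_t(B))\ge\frac14\sum_t\varepsilon_t.$$
On $\bigcup_aE_a$ the count $Y(B)$ takes at most two values, so $q\le2w^{-1/2}$ by Lemma \ref{fourier}. Therefore $\sum_t\varepsilon_t=O(1)$.

By Markov's inequality and Step 1, some outcome in $\bigcup_aE_a$ differs from $b$ in $O(1)$ places. Thus the task counts of $b$ are within $O(1)$ of $k$ in the $\ell_1$ norm. For each task $a$ define
$$D_a=\{t:\ b(t)=a,\ \varepsilon_t\le T^{-1/2}\},\qquad d_a=|D_a|,\qquad\mu_a=\sum_{t\in D_a}y_t.$$
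Only $O(\sqrt T)$ players have $\varepsilon_t>T^{-1/2}$, and $y_t\le\varepsilon_t$ on $D_a$. Consequently
\begin{equation} \label{sizes}
\sum_a\max\{k_a-d_a,0\}=O(\sqrt T),\qquad\sum_a\mu_a=O(1).
\end{equation}
For $t\in D_a$, (\ref{key}) gives $y_tq_a\ge(1-T^{-1/2})\lambda$. Summing over $D_a$,
\begin{equation} \label{muq}
\mu_aq_a\ge(1-T^{-1/2})\lambda d_a.
\end{equation}

{\it Step 3: Poisson approximation.} We argue as in Le Cam's theorem \cite{LeCam}. For $t\in D_a$, replace the summand $\ee_{s(t)}$ of $Y$ by $\ee_{s'(t)}-\xi_t\ee_a$. Here $s'(t)$ is $s(t)$ with action $0$ changed to $a$, and $\xi_t$ is an independent Poisson variable with mean $y_t$. The new summand equals

$\bullet$ $\ee_a$ with probability at least $(x_{ta}+y_t)(1-y_t)\ge x_{ta}$;

$\bullet$ $0$ with probability at least $x_{ta}y_t(1-y_t)\ge y_t-2\varepsilon_t^2$;

$\bullet$ $\ee_{a'}$ with probability at least $x_{ta'}(1-y_t)$, for each other task $a'$.

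\noindent So its law changes by at most $3\varepsilon_t^2$ in total variation, and these errors sum to $O(T^{-1/2})$. Thus $Y$ is within $o(1)$ in total variation of $Z-N$, where $Z$ is an integer random vector, and $N$ is independent of $Z$ with independent Poisson coordinates of means $\mu_a$. Conditioning on $Z$, we find $z\in\mathbb{Z}^r$ with
\begin{equation} \label{qz}
q\le\sum_{a=1}^r\Pr(N=z-\ee_a)+o(1).
\end{equation}
Since $q=\Omega(1)$, for large $T$ the vector $z$ is nonnegative and nonzero.

{\it Step 4: conclusion.} Suppose $r$ is constant. Then $\rho^2\sim r^2\kappa$, and (\ref{sizes}) gives $d_a\ge(1-o(1))\kappa$. By (\ref{muq}), (\ref{qz}) and Lemma \ref{poisson},
$$(1-o(1))\,\lambda\kappa\sum_a\frac1{\mu_a}\le q\le c_r\sum_a\frac1{\mu_a}+o(1).$$
As $\sum_a1/\mu_a=\Omega(1)$, we obtain $\lambda\rho^2\le r^2c_r+o(1)$, a contradiction.

Suppose $r\to\infty$. Let $J=\{a:z_a>0\}$, $j=|J|$ and $\nu=\sum_{a\notin J}\mu_a=O(1)$. A Poisson variable takes a given positive value with probability at most $1/e$. So (\ref{qz}) gives $q\le je^{1-j}e^{-\nu}+o(1)$. It follows that $j=O(1)$ and $q\le e^{-\nu}+o(1)$. By (\ref{muq}) and the Cauchy--Schwarz inequality,
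$$(1-T^{-1/2})\,\lambda\Big(\sum_{a\notin J}\sqrt{d_a}\Big)^2\le\Big(\sum_{a\notin J}\sqrt{\mu_aq_a}\Big)^2\le\nu q\le\frac1e+o(1).$$
Finally, $\sqrt{k_a}-\sqrt{d_a}\le\max\{k_a-d_a,0\}/\sqrt\kappa$. Using (\ref{sizes}), $\rho\ge r\sqrt\kappa$ and $T/\kappa=O(r)$, we get
$$\sum_{a\notin J}\sqrt{d_a}\ge\rho-j\sqrt{\kappa+1}-O(\sqrt{T/\kappa})=(1-o(1))\rho.$$
Thus $\lambda\rho^2\le1/e+o(1)$, again a contradiction.
\end{proof}

\section{Multilinear Minimax Under a Transitive Group of Symmetries} \label{sec5}

Players can occupy equivalent positions without being freely interchangeable, as when they sit around a table or on the edges of a complete graph. Let $G$ be a transitive group of permutations of the $T$ players. Let $\Gamma(G)$ be the supremum of $\lambda^*/\lambda_*$ over nonnegative $G$-symmetric games, with no limit on the number of actions. Write $\supp g$ for the set of players moved by $g$, and define the {\it exchange number}
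$$m(G)=\max_{t,u}\ \min\{|\supp g|:\ g\in G,\ g(t)=u\}.$$
It is $2$ for the symmetric group, $3$ for the alternating group, and $T$ for the group of rotations. Recall that $G$ is {\it primitive} if it preserves no nontrivial partition of the players.

\begin{theorem} \label{group} {\bf (Minimax Ratio Under a Transitive Group)}

(I) Every transitive group $G$ on $T\ge2$ players satisfies, with $m=m(G)$,
$$\frac1{3T}\Big(\frac{eT}m\Big)^{m/216}\le\Gamma(G)\le(4T)^m.$$

(II) For a family of transitive groups, $\Gamma(G)$ is bounded by a polynomial in $T$ if and only if $m(G)$ is bounded.

(III) If $G$ is primitive and does not contain the alternating group, then $\ln\Gamma(G)=\Omega(\sqrt T\ln T)$. This order is attained for infinitely many $T$.
\end{theorem}

In the lower bound we use the fact that a stochastic matrix with a large permanent has almost all of its rows close to unit vectors. A statement of this kind appears in Aaronson and Nguyen \cite{AN}. We derive the form we need from Minc's inequality \cite{Minc}: a square $0$-$1$ matrix with row sums $r_t$ has permanent at most $\prod_t(r_t+1)/2$. The use of commutators to shrink supports is a classical device of Bochert; see \cite{DM}.

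\begin{proof}
(I), {\it upper bound}: Let $v=A_w(s^*)$ be the largest payoff in the game, so that $\lambda^*\le v$. For each $t$ choose $g_t\in G$ with $g_t(t)=w$ and $|\supp g_t|\le m$. Then $A_t(s^*\circ g_t)=v$.

Each player $i$ independently selects an index $i'$ and plays $s^*(i')$. With probability $1/2$ she takes $i'=i$, and otherwise she takes $i'=g_u(i)$ for a uniformly random $u$. Let $f_i$ be the fraction of the $u$ for which $g_u$ moves $i$, so that $\sum_if_i\le m$. The probability that $i'=g_t(i)$ is at least $1/(2T)$ if $g_t$ moves $i$, and is $1-f_i/2\ge2^{-f_i}$ otherwise. Hence $s^*\circ g_t$ occurs with probability at least $(2T)^{-m}2^{-m}$, and $\lambda_*\ge v(4T)^{-m}$.

(I), {\it lower bound}: Let the actions be $1,\dots,T$. Pay player $t$ one unit if the profile $s$ is a permutation belonging to $G$ and $s(t)=1$, and nothing otherwise. This game is $G$-symmetric with $\lambda^*=1/T$. Define $\ell>0$ by $\lambda_*=3e^{-\ell}$. Then $\Gamma(G)\ge e^\ell/(3T)$, so we must show
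\begin{equation} \label{goal}
\ell\ge\frac m{216}\ln\frac{eT}m.
\end{equation}
If $\ell\ge\sqrt{mT}/10$, this follows from $\ln(eT/m)\le2\sqrt{T/m}$. Assume therefore that $10\ell<\sqrt{mT}\le T$.

Let $X=(x_{ta})$ be the matrix of an optimal profile. Let $b(t)$ be a most likely action of $t$, put $\varepsilon_t=1-x_{t,b(t)}$, and let $D(s)=\{t:s(t)\ne b(t)\}$. Row $t$ of $X$ is the integral, over $0\le\tau<1-\varepsilon_t$, of the indicator vector of $\{a:x_{ta}>\tau\}$. Multilinearity of the permanent and Minc's inequality give
$$e^{-\ell}\le\Pr(s\text{ is a permutation})=\operatorname{per}X\le\prod_t\Big(1-\frac{\varepsilon_t}2\Big).$$
Thus $\sum_t\varepsilon_t\le2\ell$. Then $\E\,2^{|D(s)|}=\prod_t(1+\varepsilon_t)\le e^{2\ell}$, so
\begin{equation} \label{few}
\Pr(|D(s)|>5\ell)\le e^{-\ell}.
\end{equation}

Put $\theta=\sqrt{\ell/T}<1$ and $H=\{t:\varepsilon_t>\theta\}$, so that $|H|\le2\ell/\theta=2\theta T$. We next show that far fewer deviations occur outside $H$. Color the players red and blue. Let $C$ be the set of red players $t\notin H$ such that some blue player uses the action $b(t)$. This set is determined by the blue actions, and if $s$ is a permutation then $C\subseteq D(s)$. Conditioning on the blue actions gives
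$$\E\big[\mathbf 1\{s\text{ is a permutation}\}\,\theta^{-|C|}\big]\le1.$$
Now average over a uniformly random coloring. For a fixed permutation $s$, each $t\in D(s)\setminus H$ lies in $C$ with probability $1/4$, because exactly one other player uses $b(t)$. By Jensen's inequality, the last display holds with $|C|$ replaced by $|D(s)\setminus H|/4$. Markov's inequality then gives
\begin{equation} \label{fewer}
\Pr(s\text{ is a permutation and }|D(s)\setminus H|>j)\le e^{-\ell},\qquad j=\frac{4\ell}{\ln(1/\theta)}=\frac{8\ell}{\ln(T/\ell)}.
\end{equation}

Each player $t$ is paid with probability at least $3e^{-\ell}$. By (\ref{few}) and (\ref{fewer}) there is $s_t\in G$ with $s_t(t)=1$, $|D(s_t)|\le5\ell$ and $|D(s_t)\setminus H|\le j$. The elements $g_{tu}=s_u^{-1}s_t$ therefore satisfy
$$g_{tu}(t)=u,\qquad|\supp g_{tu}|\le10\ell,\qquad|\supp g_{tu}\setminus H|\le2j.$$

Fix $t,u$, and let $g=g_{tu}$. Since $10\ell<T$, some player $w$ is fixed by $g$. Averaging over the transitive group $G$, we find $\sigma\in G$ with
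$$|\supp g\cap\sigma H|\le10\ell\,|H|/T\le20\ell\theta.$$
Let $h=\sigma g_{t'w'}\sigma^{-1}$, where $t'=\sigma^{-1}(t)$ and $w'=\sigma^{-1}(w)$. Then $h(t)=w$, and $I=\supp g\cap\supp h$ has at most $2j+20\ell\theta$ elements.

The commutator $gh^{-1}g^{-1}h$ sends $t$ to $u$. It fixes every $i$ for which none of $i$, $h(i)$, $g^{-1}(i)$ lies in $I$. Indeed, if $h$ moves such an $i$, then $g$ fixes both $i$ and $h(i)$. If $h$ fixes $i$, then it also fixes $g^{-1}(i)$. So the commutator moves at most $3|I|$ players. As $t,u$ were arbitrary and $\theta\le1/\ln(T/\ell)$,
$$m\le6j+60\ell\theta\le\frac{108\,\ell}{\ln(T/\ell)}.$$
Since $\ln(T/\ell)\ge\ln(10\sqrt{T/m})\ge\frac12\ln(eT/m)$, this proves (\ref{goal}).

(II): This follows from (I), because $m\ln(eT/m)$ increases with $m$ on $[1,T]$.

(III): By theorems of Bochert and Babai, there is an absolute constant $c>0$ such that every nonidentity element of such a group moves at least $c\sqrt T$ points; see \cite{Babai} and \cite[Sections 5.3--5.4]{DM}. Thus $m\ge c\sqrt T$, and (I) applies. For sharpness, let the players be the edges of the complete graph on $d\ge5$ vertices, and let $G$ be the primitive group induced by permutations of the vertices. Any edge is sent to any other by at most two transpositions of vertices. So $m\le4d=O(\sqrt T)$, and (I) gives $\ln\Gamma(G)=O(\sqrt T\ln T)$.
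\end{proof}

\begin{remark}
Transitivity is necessary for a polynomial ratio. If $G$ has a proper orbit, pay $1$ to its members when everyone plays action $0$, and pay $1$ to the other players when everyone plays action $1$. Then $\lambda^*=1/2$ and $\lambda_*=2^{-T}$. On the other hand, transitivity alone need not help. For the group of rotations, the game used in the lower bound is the example of Section \ref{sec1} after each player's actions are renamed, and its ratio is $T^{T-1}$.
\end{remark}

\section*{Final Remarks}

We have determined how closely independent strategies can approach the multilinear minimax value of a nonnegative symmetric game. The worst ratio has order $\sqrt T$ for two actions and order $T\min\{n,T\}$ for $n\ge3$ actions. For $n\ge5$ the exchange solution achieves the optimal leading constant, and it can be written down directly from one pure profile of maximum total payoff.

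Since $\lambda^*$ bounds the least payoff of every Nash Equilibrium, (\ref{ex2}) also shows that the exchange solution gives every player an $\Omega(T^{-2})$ fraction of that payoff. This is a guarantee on payoffs only. We do not claim that the exchange solution is an equilibrium, or that it is close to optimal in each individual game.

Two questions remain open here. The first is the leading constant for four actions, which our bounds place between $e^3/12\approx1.67$ and $3e/4\approx2.04$. The second concerns groups with a large exchange number. Theorem \ref{group}, together with $\Gamma(G)\ge\Gamma(T,2)$, gives $\ln\Gamma(G)=\Theta(m\ln T)$ when $m\le T^{1-\delta}$ for a fixed $\delta>0$. For larger $m$, our bounds on $\ln\Gamma(G)$ can differ by a factor of order $\ln T$.

\end{document}
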